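\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\lb}{\lambda}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Column selection without a potential]
{A pigeonhole argument for column subset selection in a rectangular matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Chr\'etien and Darses extracts, from any matrix with normalized columns, nested submatrices with an upper and a lower bound on each singular value. We give a simpler proof, with the same constants, which needs no potential, no eigenvectors and no study of the roots of a secular equation. It shows that the plain greedy rule, keeping the Gram matrix as close as possible to the identity, achieves the bounds for all choices of their parameters at once. The argument also closes a gap in the original proof of the lower bounds. A consequence stated with the original theorem needs a smallness condition, which we supply along with a counterexample to the unrestricted form.
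\end{abstract}

\maketitle

{\bf keywords:} Column subset selection, Restricted Invertibility, greedy algorithm.

\section{Introduction}

Throughout, $X\in\R^{n\times p}$ has columns $x_1,\ldots,x_p$ of unit euclidean norm, and $X_T$ consists of the columns with index in $T$. Columns with different indices count as different, even when they are equal as vectors. The euclidean, operator and Hilbert--Schmidt norms are written $\|\cdot\|_2$, $\|\cdot\|$ and $\|\cdot\|_{HS}$. The eigenvalues of a symmetric matrix $A$ are $\lb_1(A)\ge\lb_2(A)\ge\cdots$.

In column subset selection, one looks for a large set $T$ such that the spectrum of $X_T^tX_T$ stays near $1$. Chr\'etien and Darses \cite{CD} obtained a bound for each eigenvalue separately. Our proof of their theorem rests on two ideas:
\begin{enumerate}
\item track a single number, $\|X_T^tX_T-I\|$, and always append the column that makes it smallest;
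\item if this number jumps over a level $b$, then at least half of the columns of $X$ would have pushed the spectrum out of $[1-b,1+b]$ \emph{on the same side}, and a trace estimate forbids this.
\end{enumerate}

\subsection{Historical background}

The subject goes back to the Restricted Invertibility theorem of Bourgain and Tzafriri.

\begin{theo}[\cite{BT}]
There are absolute constants $c,C>0$ such that, when $n=p$, some set $T$ with $|T|\ge cp/\|X\|^2$ satisfies $\lb_{\min}(X_T^tX_T)\ge C$.
\end{theo}

Vershynin \cite{V} gave a two-sided version for rectangular matrices. Tropp \cite{T} gave a randomized algorithm which works, as we do, with the hollow Gram matrix $X_T^tX_T-I$. Spielman and Srivastava \cite{SS} found a deterministic proof based on the barrier method of \cite{BSS}; see also Casazza's account \cite{C}. By running an upper and a lower barrier together, Youssef proved a result which reads as follows for normalized columns.

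\begin{theo}[{\cite[Corollary 1.2]{Y}}]
For each $\varepsilon\in(0,1)$, there is a set $T$ with $|T|\ge \varepsilon^2p/(9\|X\|^2)$ such that all singular values of $X_T$ lie in $[1-\varepsilon,1+\varepsilon]$.
\end{theo}

The theorem of Chr\'etien and Darses loses a logarithm in the number of columns, but it controls every eigenvalue at every step of a nested selection. Their proof picks each column by averaging a potential built from the current eigenvectors. It then locates the extreme roots of a secular equation by comparison with auxiliary functions. Chr\'etien and Ho \cite{CH} later studied the greedy rule that minimizes $\|X_T^tx_i\|_2$, with bounds in terms of the coherence of $X$. None of these results is used below.

\subsection{Our contribution}

Let $Y_1$ be any column of $X$. Given $Y_r$, set $Y_{r+1}=[Y_r\ \ x_i]$, where $i$ minimizes
\begin{equation}\label{greedy}
\big\|\,[Y_r\ \ x_i]^t\,[Y_r\ \ x_i]-I\,\big\|
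\end{equation}
among the indices not yet used. Ties are broken arbitrarily. Write
\[
A_r=Y_r^tY_r-I,\qquad \lb_{k,r}=\lb_k(Y_r^tY_r).
\]
As in \cite{CD}, a function $u$ satisfies Hypothesis (H) if, for all $r\ge1$,
\begin{align}
0\le u(k,r)&\le u(k+1,r+1), && 0\le k\le r,\label{H1}\\
u(k,r)&\le u(1,r)<u(0,r), && 1\le k\le r.\label{H2}
\end{align}

\begin{theo}[{cf.\ \cite[Theorem 1.5]{CD}}]\label{main}
Let $u$ satisfy {\rm(H)}, let $1\le R\le p/2$, and put
\begin{equation}\label{delta}
\delta_R=\sqrt{\frac{2\|X\|^2}{p}\,\max_{1\le r\le R}\ \sum_{k=1}^r\frac{u(0,r)^{-1}}{u(0,r)-u(k,r)}}.
\end{equation}
The submatrices produced by the rule \eqref{greedy} satisfy, for $1\le k\le r\le R$,
\begin{equation}\label{bounds}
1-\delta_R\,u(r-k+1,r)\sqrt{\lb_{1,r}}\ \le\ \lb_{k,r}\ \le\ 1+\delta_R\,u(k,r)\sqrt{\lb_{1,r}}.
\end{equation}
In particular, with $a=\delta_R\,u(1,r)$, we have $\lb_{1,r}\le 1+2a$ if $a\le 3/2$, and $\lb_{1,r}\le1+a+a^2$ in all cases.
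\end{theo}

The bounds \eqref{bounds} and their hypotheses are exactly those of \cite{CD}. There the selection depends on $u$, whereas here one sequence $(Y_r)$ serves for every $u$ and $R$. Two further differences should be noted.

First, the consequence $\lb_{1,r}\le1+2a$ is stated in \cite{CD} with no condition on $a$. In that form it can fail for every choice of columns, as we show in Section \ref{examples}.

Second, \cite{CD} treats the lower bound as analogous to the upper one, and this leaves a gap. The potential used there gives the $k$-th eigenvector the weight $1/(u(0,r)-u(k,r))$. For the smallest eigenvalue, the induction hypothesis calls for the reversed weights $1/(u(0,r)-u(r-k+1,r))$. Adding a second potential and averaging in the same way would turn $\delta_R$ into $\sqrt2\,\delta_R$. The pigeonhole step below handles both sides together with no loss.

We keep from \cite{CD} the induction on the number of columns, the use of interlacing, and the estimate of a sum over columns by $\|X\|^2$. Our Schur complement is, up to sign, their secular function at a single point. Traces of resolvents at a moving level come from \cite{BSS,SS}. The remark that a column already chosen fails the lower test also appears in that setting; see \cite[Step 4]{C}. What we add is the analysis of the rule \eqref{greedy} by counting, which reduces the theorem to an induction on one scalar inequality.

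\section{Proof of Theorem \ref{main}}

\subsection{Appending one column}

\begin{lemm}\label{step}
Let $1\le r\le p/2$ and $b>\|A_r\|$. Suppose that, for both signs,
\begin{equation}\label{trace}
\|X\|^2\,\lb_{1,r}\,\Tr\big((bI\pm A_r)^{-1}\big)\le pb/2 .
\end{equation}
Then $\|A_{r+1}\|\le b$.
\end{lemm}

\begin{proof}
For every index $i$, used or not, put $w_i=Y_r^tx_i$ and
\[
B_i=[Y_r\ \ x_i]^t\,[Y_r\ \ x_i]-I=\begin{bmatrix}A_r&w_i\\ w_i^t&0\end{bmatrix}.
\]
Suppose that $\|A_{r+1}\|>b$. By the greedy rule, $\|B_i\|>b$ for all unused $i$. We claim that, for some sign $\sigma$, at least $p/2$ indices satisfy $\lb_1(\sigma B_i)>b$.
\begin{itemize}
\item If $b\ge1$, take $\sigma=1$ and the $p-r$ unused indices, since no eigenvalue of $B_i$ is below $-1$.
\item If $b<1$, then $\|B_i\|>b$ for the used indices too, since a repeated column gives $B_i$ the eigenvalue $-1$. So each of the $p$ indices works for some sign, and at least half of them work for the same sign.
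\end{itemize}
For these indices, $bI-\sigma B_i$ is not positive semidefinite, while its upper left block $M=bI-\sigma A_r$ is positive definite. Hence the Schur complement $b-w_i^tM^{-1}w_i$ is negative.\footnote{Complete the square: the quadratic form of $bI-\sigma B_i$ at $(z,s)\in\R^r\times\R$ equals $\|M^{1/2}z-\sigma sM^{-1/2}w_i\|_2^2+s^2(b-w_i^tM^{-1}w_i)$.} Therefore
\[
\frac{pb}{2}<\sum_{i=1}^p w_i^tM^{-1}w_i=\|M^{-1/2}Y_r^tX\|_{HS}^2\le\|X\|^2\,\lb_{1,r}\,\Tr(M^{-1}),
\]
contrary to \eqref{trace}.
\end{proof}

\subsection{Bounding all the eigenvalues}

The numbers $c_r=\delta_R\sqrt{\lb_{1,r}}=\delta_R\|Y_r\|$ are positive and nondecreasing in $r$. We prove by induction that
\begin{equation}\label{ind}
\|A_r\|\le c_r\,u(1,r),\qquad 1\le r\le R.
\end{equation}
The case $r=1$ holds because $A_1=0$. Assume \eqref{ind} for $1,\ldots,r$. Deleting the last $k-1$ rows and columns of $A_r$ leaves $A_{r-k+1}$. So Cauchy interlacing and \eqref{H1} give
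\begin{equation}\label{inter}
\lb_k(\pm A_r)\le\|A_{r-k+1}\|\le c_r\,u(1,r-k+1)\le c_r\,u(k,r),\qquad 1\le k\le r.
\end{equation}
This is \eqref{bounds} at step $r$, because $\lb_k(A_r)=\lb_{k,r}-1$ and $\lb_{r-k+1}(-A_r)=1-\lb_{k,r}$.

If $r<R$, take $b=c_r\,u(0,r)$, which exceeds $\|A_r\|$ by \eqref{H2}. By \eqref{inter} and \eqref{delta},
\[
\Tr\big((bI\pm A_r)^{-1}\big)\le\frac1{c_r}\sum_{k=1}^r\frac1{u(0,r)-u(k,r)}
\le\frac{p\,\delta_R^2\,u(0,r)}{2\|X\|^2\,c_r}=\frac{pb}{2\|X\|^2\,\lb_{1,r}}.
\]
Lemma \ref{step} and \eqref{H1} now give $\|A_{r+1}\|\le b\le c_{r+1}\,u(1,r+1)$. This completes the induction and proves \eqref{bounds}.

\subsection{Bounding the largest eigenvalue}\label{largest}

Put $s=\sqrt{\lb_{1,r}}\ge1$. For $k=1$, the upper bound in \eqref{bounds} reads $s^2\le1+as$, or $s-1/s\le a$. Thus $s\le1+a$ always, and $s\le2$ when $a\le3/2$. Substituting these into $1+as$ gives the last two assertions of Theorem \ref{main}. \qed

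\section{Two examples and a question of Chr\'etien and Darses}\label{examples}

Write $h_R=1+\frac12+\cdots+\frac1R$. Our first example is the function $u(k,r)=\sqrt{r-k}$ proposed in \cite{CD}. It satisfies (H), and
\[
\sum_{k=1}^r\frac{u(0,r)^{-1}}{u(0,r)-u(k,r)}=\sum_{k=1}^r\frac{1+\sqrt{1-k/r}}{k}\le2h_r .
\]
Consequently,
\begin{equation}\label{example}
\delta_R^2\,u(1,R)^2\le\frac{4\|X\|^2}{p}\,(R-1)\,h_R .
\end{equation}
Let $\varepsilon\in(0,1)$ and suppose that $Rh_R\le\varepsilon^2p/(16\|X\|^2)$. Then $R\le p/2$ and $\delta_Ru(1,R)\le\varepsilon/2$. By \eqref{ind} and Section \ref{largest}, the greedy rule gives $\|Y_R^tY_R-I\|\le\varepsilon$.

The second example shows that the bound $\lb_{1,r}\le1+2a$ needs a restriction on $a$. Keep the same $u$, and take $X=(1,\ldots,1)\in\R^{1\times200}$ and $r=R=100$. Every choice of columns has $\lb_{1,100}=100$. But $\|X\|^2=p$ and $h_{100}<6$, so \eqref{example} gives $1+2a<1+4\sqrt{594}<99$.

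Chr\'etien and Darses asked whether a better function $u$ could remove the logarithm. It cannot be removed from the estimate \eqref{bounds}: for large $R$, no $u$ improves the right-hand side of \eqref{example} by more than a factor $2+o(1)$.

\begin{prop}\label{log}
If $u$ satisfies {\rm(H)} and $R\ge2$, then
\[
\delta_R^2\,u(1,R)^2\ge\frac{2\|X\|^2}{p}\,R\,(h_R-2).
\]
\end{prop}

\begin{proof}
Put $D=p\delta_R^2/(2\|X\|^2)$, $U=u(1,R)$, $g_0=0$, and $g_r=u(0,r)$ for $r\ge1$. By (H), we have $g_0<g_1<\cdots<g_{R-1}\le U$ and $u(k,r)\ge g_{r-k}$. So \eqref{delta} gives
\[
\sum_{k=1}^r\frac1{g_r-g_{r-k}}\le DU,\qquad 1\le r<R.
\]
For fixed $k$, we have $\sum_{r=k}^{R-1}(g_r-g_{r-k})\le kU$, since each increment $g_j-g_{j-1}$ is counted at most $k$ times. Summing the last display over $r$ and applying the Cauchy--Schwarz inequality, we get
\[
RDU\ge\sum_{k=1}^{R-1}\sum_{r=k}^{R-1}\frac1{g_r-g_{r-k}}\ge\sum_{k=1}^{R}\frac{(R-k)^2}{kU}\ge\frac{R^2(h_R-2)}{U}.\qedhere
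\]
\end{proof}

Proposition \ref{log} concerns only the estimate \eqref{bounds}. It does not decide whether the rule \eqref{greedy}, or the algorithm of \cite{CD}, actually loses a logarithm on some matrices.

\end{document}
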